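\documentclass{amsart}
\usepackage{amssymb,amsmath,stmaryrd}
\usepackage[top=1in,bottom=1in,left=1.2in,right=1.2in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vK}{\mathbf{K}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bp}{\bar p}
\newcommand{\bz}{\bar z}
\newcommand{\bgm}{\bar\gamma}
\newcommand{\hg}{\hat\gamma_h}
\newcommand{\mh}{\mathfrak{h}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\{#1\}\!\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\osc}{osc}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
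\theoremstyle{remark}
\newtheorem{dfn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Radon-Measure Tracking in Three Dimensions]{Darcy Optimal Control with
Radon-Measure Tracking in Three Dimensions: Sharp State Error Rates and
Measure-Graded Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze the symmetric interior penalty method, with piecewise linear states
and piecewise constant controls, for a box-constrained Darcy control problem on a
convex polyhedron in $\R^3$. The pressure is tracked with respect to an arbitrary
finite Radon measure with compact support in the domain. The control bounds are
constant, and the permeability is smooth or horizontally layered.
On quasi-uniform meshes, with finite bounds and a bounded source, the state
converges with order $4/(3-\theta)$, up to logarithms, if the desired state is
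H\"older continuous with exponent $\theta$. The order is two for Lipschitz targets
and $4/3$ for square integrable ones. Nothing is assumed about the geometry of the
measure or of the active set. For each $\theta<1$ and each sequence of
quasi-uniform meshes, we construct a problem for which this order cannot be
improved. We then use the maximal function of the measure to build meshes with
$N$ elements on which the state, the adjoint state and the post-processed control
have $L^2$ errors $O(N^{-2/3}\ln N)$ for every square integrable target, even if
the bounds are infinite. All results also hold for conforming linear elements.
\end{abstract}

\maketitle

\section{Introduction}

The pressure in an aquifer or a reservoir is observed at gauges, along boreholes,
on fractures, and in selected regions. A Radon measure describes all of these
observations at once. Jeong and Lee \cite{JL} combine such a tracking functional
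with control constraints and a locally conservative symmetric interior penalty
Galerkin (SIPG) method. In two dimensions they prove convergence of the control
and the state with order almost one. They leave two questions: whether the state
converges twice as fast, and whether meshes adapted to the measure improve the
rates. We answer both questions in three dimensions. There the adjoint state can
have singularities of the form $|x|^{-1}$, and its $L^2$ error on quasi-uniform
meshes is only of order $h^{1/2}$ \cite{Casas}.

Let $\Omega\subset\R^3$ be a bounded convex polyhedron, and let $\nu\ne0$ be a
finite nonnegative Radon measure with compact support in $\Omega$. We seek the pair
$(\bp,\bgm)\in H^1_0(\Omega)\times L^2(\Omega)$ that minimizes
\begin{equation}\label{ocp}
\frac12\int_\Omega|p-p_d|^2\,d\nu+\frac\beta2\int_\Omega|\gamma|^2\,dx
\end{equation}
subject to
\begin{equation}\label{pde}
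\cL p:=-\nabla\cdot(\vK\nabla p)=f+\gamma\quad\text{in }\Omega,
\qquad \gamma_-\le\gamma\le\gamma_+\quad\text{a.e. in }\Omega .
\end{equation}
Here $\beta>0$, $f\in L^2(\Omega)$, $p_d\in L^2(\Omega;\nu)$, and
$-\infty\le\gamma_-<\gamma_+\le\infty$ are constants. The permeability $\vK$ is
either of class $C^{1,1}$ or piecewise constant in horizontal layers
(Assumption~\ref{ass:K}).

The paper makes three contributions. First, suppose that the meshes are
quasi-uniform, the bounds are finite, and $f$ is bounded. If $p_d\in C^{0,\theta}$
with $0\le\theta\le1$, then Theorem~\ref{thm:upper} gives
\begin{equation}\label{intro1}
\|\bp-\bp_h\|_{L^2(\Omega)}+\sup_D|\bp-\bp_h|\le C\,h^{4/(3-\theta)}|\ln h|^3
\qquad\text{for }D\Subset\Omega .
\end{equation}
For $\theta=0$ it suffices that $p_d\in L^2(\Omega;\nu)$. For Lipschitz targets the
state is therefore almost second-order accurate for every measure, and we show that
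the control error is then $O(h)$ without a logarithm. The constant does not depend
on the geometry of $\nu$, apart from its distance to $\partial\Omega$. In
particular, it does not depend on the number or the separation of observation points.

Second, the exponent in \eqref{intro1} is sharp. For each $\theta<1$ and each
sequence of quasi-uniform meshes, Theorem~\ref{thm:lower} gives a single problem,
with $\vK=\vI$ and $p_d\in C^{0,\theta}$, whose state does not converge with any
higher order, even in $L^1(\Omega)$. Thus, on the H\"older scale, Lipschitz
continuity of the target is exactly the threshold for second order.

Third, the loss can be removed by grading. In Theorem~\ref{thm:graded} the local
mesh size is a regularization of $H(\cM\nu)^{-1/4}$, where $\cM$ is the
Hardy--Littlewood maximal operator. These meshes have $N\simeq H^{-3}$ elements, and
\[
\|\bp-\bp_h\|_{L^2(\Omega)}+\|\bz-\bz_h\|_{L^2(\Omega)}\le CN^{-2/3}\ln N,
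\qquad \|\bgm-\bgm_h\|_{L^2(\Omega)}\le CN^{-1/3},
\]
where $\bz$ is the adjoint state. Up to the logarithm, these are the rates for
smooth solutions. The mesh is built before anything is solved, and the same mesh
serves all square integrable data and all constant bounds, finite or not.

Earlier three-dimensional estimates mostly concern finitely many observation
points; see \cite{BDE,AOS}. The closest work is that of Behringer, Meidner and
Vexler \cite{BMV}, who prove the bound $O(h|\ln h|)$ for the control, and hence for
the state. In two dimensions they obtain almost second order for variational
discretization and, under a condition on the active set, for the post-processing of
Meyer and R\"osch \cite{MR}. They leave second-order estimates in three dimensions
open and suggest grading towards the points. The recent analysis of a bilinear
problem in \cite{OQS} also gives $O(h|\ln h|)$ in three dimensions. Higher rates are
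known for a linear equation away from the support of its measure data \cite{GH}, and
for controls supported on a smooth curve \cite{LV}. Graded meshes for point and line
sources are studied in \cite{ABSV,DAngelo,Ojea}, and partitions adapted to
approximation in $L^2(\Omega;\nu)$ go back to Birman and Solomyak \cite{BS}. We know
of no earlier occurrence of the exponent $4/(3-\theta)$, nor of an a priori grading
that gives the above finite element rates for every measure.

Several of our tools are borrowed. The intermediate adjoint state is used as in
\cite{JL}. Testing a measure-data equation with a bounded function of its solution
is classical \cite{BG}, and it was applied to optimal controls in \cite{CMV}. Our
estimate for the discrete Green's function follows the method of \cite{NS,SW} (see
\cite{CC} for discontinuous elements), and we prove the version that we need. Slowly
varying mesh functions are used as in \cite{DS}. The observation that the control is
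at a bound near an isolated observation point with nonzero misfit is
\cite[Lemma~6.1]{BMV}. The main new ingredient in \eqref{intro1} is
Lemma~\ref{lem:sat}, a quantitative substitute for that observation which holds for
every measure and at every scale.

Section~\ref{sec:well} contains the optimality conditions, the regularity results
and the discretization. Section~\ref{sec:conv} proves \eqref{intro1}, and
Section~\ref{sec:sharp} shows that its exponent is sharp. Graded meshes are treated
in Section~\ref{sec:graded}, and Section~\ref{sec:concl} concludes.

\section{Well-posedness and Regularity Results}\label{sec:well}

We write $\|\cdot\|$, $\|\cdot\|_A$ and $\|\cdot\|_\nu$ for the norms of
$L^2(\Omega)$, $L^2(A)$ and $L^2(\Omega;\nu)$, and $\|\cdot\|_\infty$ for the
supremum norm on $\Omega$. The inner product of $L^2(\Omega)$ is $(\cdot,\cdot)$, and
$v^\pm=\max\{\pm v,0\}$.

\subsection{Radon Measure and Data}

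Fix $r_0>0$ with $\dist(\supp\nu,\partial\Omega)\ge2r_0$, and put
\[
D:=\{x\in\Omega:\dist(x,\partial\Omega)>r_0\},\qquad \rho_0:=\min\{1,r_0/4\}.
\]
The set $D$ is convex. By decreasing $r_0$, it can be made to contain any given
compact subset of $\Omega$.

\begin{assumption}\label{ass:K}
One of the following holds.
\begin{itemize}
\item[(K1)] $\vK\in C^{1,1}(\bar\Omega)^{3\times3}$ is symmetric and uniformly
positive definite.
\item[(K2)] $\Omega$ is the product of a convex polygon and an interval, and
$\vK=\kappa(x_3)\vI$ for a positive step function $\kappa$ with finitely many steps.
\end{itemize}
In case {\rm(K2)}, second derivatives are taken layer by layer, and each mesh element
lies in one layer.
\end{assumption}

\begin{dfn}\label{dfn:class}
Every $p_d\in L^2(\Omega;\nu)$ is \emph{of class $0$}. It is \emph{of class}
$\theta\in(0,1]$ if $p_d=p_d^0+p_d^1$ holds $\nu$-a.e., where
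\[
\|p_d^0\|_{C^{0,\theta}(D)}+\sup_{x\in\Omega}\int\frac{|p_d^1(y)|}{|x-y|}\,d\nu(y)<\infty .
\]
\end{dfn}

\begin{remark}
The main case is $p_d^1=0$. The second summand allows the discontinuous targets used
in the experiments of \cite{JL}. Suppose that $\nu$ consists of finitely many points,
smooth curves, smooth surfaces and subdomains, with bounded weights. Then $p_d$ is of
class $1$ if it is bounded and its restriction to the union of the points and curves
is Lipschitz. Indeed, the surface and volume parts of $\nu$ have bounded Newtonian
potentials.
\end{remark}

The constants $C,c>0$ may depend on $\Omega$, $\vK$, $r_0$, $\beta$, $\gamma_\pm$, the
penalty parameter and the mesh regularity. They may also depend on upper bounds for
$\nu(\Omega)$ and for the norms of $f$ and $p_d$ that occur in the hypotheses,
including the quantity in Definition~\ref{dfn:class}. They do not otherwise depend
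on $\nu$.

\subsection{First-Order Optimality Conditions}

Let $G:L^2(\Omega)\to H^1_0(\Omega)$ be the inverse of $\cL$, and let
$G(x,y)=G(y,x)$ be its kernel. By \eqref{H2} below, $G$ maps $L^2(\Omega)$ compactly
into $C(\bar\Omega)$. For a finite signed measure $\mu$, the function
$G\mu=\int G(\cdot,y)\,d\mu(y)$ satisfies $(G\mu,g)=\int Gg\,d\mu$. Hence
$\|G\mu\|\le C|\mu|(\Omega)$.

The problem \eqref{ocp}--\eqref{pde} is strictly convex and coercive in $\gamma$. Let
$\PP$ be the projection of $\R$ onto $[\gamma_-,\gamma_+]$. As in \cite{JL,Tr}, the
unique solution is characterized by
\begin{equation}\label{opt}
\bp=G(f+\bgm),\qquad \bgm=\PP(w),\qquad w=G\mu,\qquad \mu=\beta^{-1}(p_d-\bp)\nu .
\end{equation}
The adjoint state is $\bz=-\beta w$. Comparison with a constant admissible control
gives $\|\bp-p_d\|_\nu+\|\bgm\|\le C$. Therefore $|\mu|(\Omega)+\|w\|\le C$.

\subsection{Regularities}

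\begin{lem}
We have
\begin{equation}\label{H2}
\|Gg\|_{H^1(\Omega)}+\|\nabla^2Gg\|\le C\|g\|\qquad\forall g\in L^2(\Omega).
\end{equation}
If $D'\subset\Omega$ is compact and $k\in\{1,2\}$, then, with constants depending on $D'$,
\begin{align}
0\le G(x,y)&\le C|x-y|^{-1}&&x,y\in\Omega,\label{Gup}\\
G(x,y)&\ge c|x-y|^{-1}&&x,y\in D',\label{Glow}\\
|\nabla_x^kG(x,y)|&\le C|x-y|^{-1-k}&&x\in D',\ y\in\Omega,\label{Gder}\\
\|\nabla^kG(\cdot,y)\|_{\Omega\setminus B_r(y)}&\le Cr^{1/2-k}&&y\in D',\ r>0.\label{Gext}
\end{align}
\end{lem}

\begin{proof}
The bounds \eqref{Gup} and \eqref{Glow} hold for all bounded uniformly elliptic
coefficients, by \cite{GW} and Harnack's inequality. The bound \eqref{Gder} follows
from \eqref{Gup} and the interior estimate
\[
|\nabla^ku|\le Cr^{-k}\sup_{B_r}|u|\quad\text{in }B_{r/2}
\qquad\text{if }\cL u=0\text{ in }B_r\subset\Omega .
\]
In case (K1) this is Schauder's estimate \cite{GT}, and \eqref{H2} is $H^2$
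regularity on convex domains \cite{Gr}.

In case (K2), let $\nabla'$ and $\Delta'$ act on $(x_1,x_2)$. Expand $u=Gg$ in the
Dirichlet eigenfunctions of $\Delta'$ and test with $-\Delta'u$. This bounds
$\|\Delta'u\|$ and $\|\nabla'\partial_3u\|$ by $C\|g\|$. Convexity of the cross
section then controls $\nabla'^2u$, and the equation controls $\partial_3^2u$ in each
layer. This proves \eqref{H2}. If $\cL u=0$ in $B_r$, then all horizontal derivatives
of $u$ are solutions as well. They obey the interior estimate by Caccioppoli's
inequality and local boundedness \cite[Theorem~8.17]{GT}. The relation
$\partial_3(\kappa\partial_3u)=-\kappa\Delta'u$, read as an ordinary differential
equation on vertical segments, bounds $\partial_3u$ and $\partial_3^2u$. Applied to
$\nabla'u$, it bounds $\partial_3\nabla'u$.

For \eqref{Gext}, choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $D'$. In case
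(K2), choose it with $\partial_3\chi=0$ near the interfaces. Then
$\cL((1-\chi)G(\cdot,y))$ is bounded uniformly in $y\in D'$. Use \eqref{H2} outside
$\supp\chi$ and \eqref{Gder} inside.
\end{proof}

We measure the size of $\mu$ near a point $x$, at scale $\rho$, by
\[
U_\rho(x):=\int\frac{d|\mu|(y)}{\rho+|x-y|}.
\]
The next lemma shows that if this quantity is large, then the positive and negative
parts of $\mu$ cannot cancel. The control is then at a bound, with a margin
proportional to $U_\rho(x)$.

\begin{lem}\label{lem:sat}
Let $\gamma_\pm$ be finite, let $f\in L^\infty(\Omega)$, and let $p_d$ be of class
$\theta\in[0,1]$. There are constants $M\ge1$ and $c>0$ with the following property.
If $x\in D$, $0<\rho\le\rho_0$ and $U_\rho(x)>M\rho^{\theta-1}$, then
\begin{equation}\label{sat}
w\ge\gamma_++cU_\rho(x)\ \text{ a.e. in }B_{2\rho}(x)
\qquad\text{or}\qquad
w\le\gamma_--cU_\rho(x)\ \text{ a.e. in }B_{2\rho}(x).
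\end{equation}
\end{lem}

\begin{proof}
For $\theta=0$, the hypothesis is never met if $M\ge|\mu|(\Omega)$. Let $\theta>0$.
Since $f+\bgm$ is bounded, \eqref{Gder} shows that $\bp$ is Lipschitz on $D$. Hence
$\mu=q\nu+\mu^1$, where $q=(p_d^0-\bp)/\beta$ has H\"older seminorm $L\le C$ on $D$,
and $|\mu^1|$ has a bounded Newtonian potential. Put
\[
U^\pm:=\int\frac{q^\pm(y)}{\rho+|x-y|}\,d\nu(y),
\qquad\text{so that}\qquad U_\rho(x)\le U^++U^-+C .
\]
By symmetry we may assume that $q(x)\ge0$. Then $q^-(y)\le L|x-y|^\theta$, and so
\[
U^-\le L\nu(\Omega)\rho^{\theta-1}.
\]
If $q(x)\le L(4\rho)^\theta$, then also $q^+(y)\le C(\rho+|x-y|)^\theta$. This gives
$U_\rho(x)\le C\rho^{\theta-1}$, which is excluded for large $M$. Hence
$q(x)>L(4\rho)^\theta$, and $q^-=0$ on $B_{4\rho}(x)\cap D$.

Let $\xi\in B_{2\rho}(x)$. Then $|\xi-y|\le2(\rho+|x-y|)$ for all $y$, and
$|\xi-y|\ge(\rho+|x-y|)/3$ for $y\notin B_{4\rho}(x)$. By \eqref{Gup} and \eqref{Glow},
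\[
w(\xi)\ge cU^+-CU^--C\ge cU_\rho(x)-C\rho^{\theta-1}.
\]
Since $U_\rho(x)>M\rho^{\theta-1}\ge M$, the first alternative in \eqref{sat} follows
for large $M$, with a smaller $c$.
\end{proof}

\subsection{Discontinuous Galerkin Finite Element Methods}

Let $\cT_h$ be a conforming, shape-regular tetrahedral mesh of $\Omega$. Put
\[
h_T=\diam T,\qquad h=\max_Th_T,\qquad h_{\min}=\min_Th_T,\qquad \ell=1+|\ln h_{\min}| .
\]
Throughout, $h$ is sufficiently small; in particular $h<\rho_0$. We assign each point
of the mesh skeleton to one adjacent element, in a Borel measurable way. The elements
then partition $\Omega$, and piecewise polynomials are defined at every point. No
compatibility between the mesh and $\nu$ is required.

Let $W_h$ be the space of piecewise constants, with $L^2$ projection $Q_h$. Let $V_h$
be the space of discontinuous piecewise linear functions. All statements and proofs
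apply equally to its conforming subspace $V_h\cap H^1_0(\Omega)$. The SIPG form is
\begin{align*}
a_h(u,v)={}&\sum_T\int_T\vK\nabla u\cdot\nabla v\,dx
+\sum_F\frac{\sigma\kappa_F}{h_F}\int_F\jump u\jump v\,ds\\
&-\sum_F\int_F\bigl(\avg{\vK\nabla u}\cdot\vn_F\jump v
+\avg{\vK\nabla v}\cdot\vn_F\jump u\bigr)\,ds .
\end{align*}
Here $F$ runs over all faces and $\jump{\cdot}$ is the jump. The average $\avg{\cdot}$
is a fixed convex combination of the two traces, and $\kappa_F$ lies between the
ellipticity bounds of $\vK$. On boundary faces, both the jump and the average are the
trace. This includes the coefficient weights of \cite{JL}.

For piecewise $H^2$ functions, put
\[
\tn v_T^2:=\|\nabla v\|_T^2+h_T^2\|\nabla^2v\|_T^2+h_T^{-1}\|\jump v\|_{\partial T}^2,
\qquad \tn v^2:=\sum_T\tn v_T^2 .
\]
We fix $\sigma$ so large that $a_h(v,v)\ge c\tn v^2$ on $V_h$, and we use the following
standard facts \cite{DE}. For piecewise $H^2$ functions $u,v$ and $g\in L^2(\Omega)$,
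\[
|a_h(u,v)|\le C\sum_T\tn u_T\tn v_T,\qquad a_h(Gg,v)=(g,v).
\]
The nodal interpolant of $u=Gg$ satisfies
\begin{equation}\label{interp}
\|u-\Pi_hu\|_T+h_T\tn{u-\Pi_hu}_T+h_T^{3/2}\sup_T|u-\Pi_hu|\le Ch_T^2\|\nabla^2u\|_T .
\end{equation}

For a function or finite measure $\lambda$, define $G_h\lambda\in V_h$ by
$a_h(G_h\lambda,v)=\int v\,d\lambda$ for all $v\in V_h$. By symmetry,
$(G_h\lambda,g)=\int G_hg\,d\lambda$. For $g,\phi\in L^2(\Omega)$, the error
$E=(G-G_h)g$ satisfies
\begin{gather}
(E,\phi)=a_h(E,G\phi-\Pi_hG\phi)\le C\sum_Th_T\tn E_T\|\nabla^2G\phi\|_T,\label{dual}\\
\|E\|+h\tn E\le Ch^2\|g\|.\label{std}
\end{gather}
On quasi-uniform meshes, \eqref{interp}, \eqref{std} and an inverse estimate give the
first of the following bounds, and the second follows by duality:
\begin{equation}\label{Linf}
\|G_hg\|_\infty\le C\|g\|,\qquad
\|G_h\lambda\|\le C\|\lambda\|_*,\qquad
\|\lambda\|_*:=\sup_{v\in V_h,\ \|v\|_\infty\le1}\int v\,d\lambda .
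\end{equation}

For $y\in T$, let $\delta_y^h$ be the linear function on $T$, extended by zero, such
that $(\delta_y^h,v)=v(y)$ for all linear $v$. Then $G_h\delta_y^h=G_h\delta_y$, and
\begin{equation}\label{delta}
|\delta_y^h|\le Ch_T^{-3},\qquad
|G\phi(y)-(\delta_y^h,G\phi)|\le Ch_T^{1/2}\|\nabla^2G\phi\|_T .
\end{equation}

\subsection{Discrete Problem}

The discrete problem is to minimize \eqref{ocp} over all $\gamma_h\in W_h$ with
$\gamma_-\le\gamma_h\le\gamma_+$, where the state is $G_h(f+\gamma_h)$. Its unique
solution is characterized by
\begin{equation}\label{dopt}
\bp_h=G_h(f+\bgm_h),\qquad\bgm_h=\PP(Q_hw_h),\qquad
w_h=\beta^{-1}G_h\bigl((p_d-\bp_h)\nu\bigr).
\end{equation}
The discrete adjoint state is $\bz_h=-\beta w_h$. The post-processed control of
\cite{MR} is $\PP(w_h)$. Since $|\bgm-\PP(w_h)|\le\beta^{-1}|\bz-\bz_h|$, it inherits
each of our estimates for the adjoint state.

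\section{Convergence Analysis}\label{sec:conv}

We compare the discrete solution with
\[
\hat w_h:=G_h\mu,\qquad\hg:=\PP(Q_h\hat w_h),\qquad\hat p_h:=G_h(f+\hg),
\]
which are driven by the continuous measure $\mu$. They satisfy
\begin{equation}\label{split}
\bp-\hat p_h=(G-G_h)(f+\hg)+G(\bgm-Q_h\bgm)+G(Q_h\bgm-\hg).
\end{equation}
The first three lemmas hold on all shape-regular meshes, and they allow infinite
bounds unless stated otherwise.

\begin{lem}\label{lem:stab}
We have
\begin{gather}
\|\bp-\bp_h\|_\nu^2+2\beta\|\bgm_h-\hg\|^2\le\|\bp-\hat p_h\|_\nu^2,\label{stab1}\\
\|\bp-\bp_h\|\le C\bigl(h^2\|f+\hg\|+h\|\bgm-Q_h\bgm\|
+\|Q_h\bgm-\hg\|_{L^1(\Omega)}+\|\bp-\hat p_h\|_\nu\bigr).\label{stab2}
\end{gather}
\end{lem}

\begin{proof}
Since $|\PP a-\PP b|^2\le(a-b)(\PP a-\PP b)$,
\begin{align*}
\beta\|\bgm_h-\hg\|^2&\le\beta(w_h-\hat w_h,\bgm_h-\hg)
=\int(\bp-\bp_h)(\bp_h-\hat p_h)\,d\nu\\
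&\le\tfrac12\|\bp-\hat p_h\|_\nu^2-\tfrac12\|\bp-\bp_h\|_\nu^2 .
\end{align*}
This is \eqref{stab1}. To obtain \eqref{stab2}, estimate the three terms of
\eqref{split} by \eqref{std}, by $\|(I-Q_h)G\phi\|\le Ch\|\phi\|$ and duality, and by
the boundedness of $G:L^1(\Omega)\to L^2(\Omega)$, respectively. Then use
$\|\hat p_h-\bp_h\|\le C\|\hg-\bgm_h\|$ and \eqref{stab1}.
\end{proof}

The next lemma is a weighted energy estimate. It serves both for localization and for
graded meshes.

\begin{lem}\label{lem:energy}
Let $\omega\ge0$ have Lipschitz constant $L$ on $\bar\Omega$, and put
$\omega_T=\sup_T\omega+Lh_T$. Let $\mathcal N$ be the union of the elements whose
closures meet $\supp\omega$, together with their face neighbors. If $g\in L^2(\Omega)$,
$u=Gg$ and $E=u-G_hg$, then
\[
\sum_T(\inf_T\omega)^2\tn E_T^2\le
C\sum_{T\subset\mathcal N}\omega_T^2h_T^2\|\nabla^2u\|_T^2+CL^2\|E\|_{\mathcal N}^2 .
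\]
\end{lem}

\begin{proof}
Let $\{\phi_i\}$ be the nodal basis of $V_h$, with $\phi_i$ attached to the vertex
$x_i$. Write $v=\Pi_hu-G_hg=\sum v_i\phi_i$, and put
\[
v'=\sum_i\omega(x_i)v_i\phi_i,\qquad v''=\sum_i\omega(x_i)^2v_i\phi_i .
\]
Symmetry gives the discrete form of the IMS localization formula,
\[
a_h(v',v')-a_h(v,v'')=-\frac12\sum_{i,j}\bigl(\omega(x_i)-\omega(x_j)\bigr)^2
v_iv_j\,a_h(\phi_i,\phi_j).
\]
The entry $a_h(\phi_i,\phi_j)$ vanishes unless the two basis functions live on one
element $T$ or on face neighbors, and then it is $O(h_T)$. The right-hand side is
therefore at most $CL^2\|v\|_{\mathcal N}^2$.

Let $\tilde T$ be the union of $T$ and its face neighbors. Inverse estimates give
\[
\tn{v'-(\inf_T\omega)v}_T\le CL\|v\|_{\tilde T},\qquad
\tn{v''}_T\le C\omega_T\bigl(\tn{v'}_T+L\|v\|_{\tilde T}\bigr).
\]
Both left-hand sides vanish unless $\bar T$ meets $\supp\omega$. By Galerkin
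orthogonality and \eqref{interp},
\[
a_h(v,v'')=a_h(\Pi_hu-u,v'')\le C\sum_Th_T\|\nabla^2u\|_T\tn{v''}_T .
\]
Coercivity and Young's inequality now bound $\tn{v'}^2$, and hence
$\sum_T(\inf_T\omega)^2\tn v_T^2$, by
\[
C\sum_{T\subset\mathcal N}\omega_T^2h_T^2\|\nabla^2u\|_T^2+CL^2\|v\|_{\mathcal N}^2 .
\]
By \eqref{interp}, we may replace $v$ by $E$ on both sides.
\end{proof}

We next estimate the failure of $Q_h$ and $\PP$ to commute. This estimate replaces the
usual assumption on the boundary of the active set. Let $S_\rho(x)$ be the union of
the elements that meet $B_\rho(x)$.

\begin{lem}\label{lem:cut}
Let $(S,\Lambda)$ be either $(\Omega,|\mu|(\Omega))$, or $(S_\rho(x),\rho U_\rho(x))$
with $x\in D$ and $h\le\rho\le\rho_0$. Then
\begin{equation}\label{cut1}
\sum_{T\subset S}h_T^{-2}\|Q_h\PP(w)-\PP(Q_hw)\|_{L^1(T)}\le C(\ell\Lambda+h).
\end{equation}
If $\gamma_\pm$ are finite, then also
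\begin{equation}\label{cut2}
\|\PP(w)-Q_h\PP(w)\|_S^2\le Ch^2\Lambda .
\end{equation}
\end{lem}

\begin{proof}
We use only that $w=G\mu$ and $|\mu|(\Omega)\le C$. If $\mu_n$ are mollifications of
$\mu$, then $G\mu_n\to w$ in $L^2(\Omega)$ by compactness of $G$, and the corresponding
values of $\Lambda$ have upper limit at most $\Lambda$. We may therefore assume that
$\mu$ is smooth.

Let $\Psi$ be bounded, Lipschitz and nondecreasing, with $\Psi(0)=0$. We claim that
\begin{equation}\label{trunc}
\int_S\Psi'(w)|\nabla w|^2\,dx\le C\Lambda\sup|\Psi| .
\end{equation}
For $S=\Omega$, test $\cL w=\mu$ with $\Psi(w)$. For $S=S_\rho(x)\subset B_{2\rho}(x)$,
test with $\eta\Psi(w)$, where $0\le\eta\le1$, $\eta=1$ on $B_{2\rho}(x)$, $\eta=0$
outside $B_{3\rho}(x)$, and $|\nabla\eta|\le1/\rho$. The claim follows because, by
\eqref{Gder},
\[
|\mu|(B_{3\rho}(x))+\frac1\rho\int_{B_{3\rho}(x)}|\nabla w|
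\le C\int\frac{\rho^2\,d|\mu|(y)}{(\rho+|x-y|)^2}\le C\rho U_\rho(x).
\]
The choice $\Psi=\PP-\PP(0)$ and Poincar\'e's inequality give \eqref{cut2}.

For \eqref{cut1}, write $\PP(a)=a+(\gamma_--a)^+-(a-\gamma_+)^+$, omitting any term with
an infinite bound. Let $b$ be a finite bound and put $v=w-b$. On each element,
\[
Q_hv^\pm-(Q_hv)^\pm=\min\{Q_hv^+,Q_hv^-\},
\]
so it suffices to estimate this minimum. One of $v^+$ and $v^-$, call it $v_T$,
vanishes on at least half of $T$. Put $t=h_{\min}^3$ and
\[
\zeta=\bigl(\min\{\max\{v_T,t\},t^{-1}\}\bigr)^{1/2}-t^{1/2}.
\]
Then $v_T\le2\zeta^2+2t+tv^2$, and $\zeta$ vanishes on half of $T$. Define $\Psi$ by
$\Psi(0)=0$, $\Psi'(a)=|a-b|^{-1}$ for $t<|a-b|<t^{-1}$, and $\Psi'=0$ elsewhere.
Poincar\'e's inequality for $\zeta$ yields
\[
h_T^{-2}\int_Tv_T\,dx\le C\int_T\Psi'(w)|\nabla w|^2\,dx+h\int_T(2+v^2)\,dx .
\]
Sum over $T\subset S$, and use \eqref{trunc}, $\sup|\Psi|\le C\ell$ and $\|v\|\le C$.
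\end{proof}

\subsection{The Discrete Green's Function}

In the rest of this section the meshes are quasi-uniform. Put $R_j=2^jh$. For $y\in D$,
let $\Omega_0(y)=\Omega$. For $j\ge1$, let $\Omega_j(y)$ be the union of the elements
at distance at least $R_j$ from $y$. Only $O(\ell)$ of these sets are nonempty.

\begin{lem}\label{lem:green}
Let $y\in D$, and let $e_y$ be either $G(\cdot,y)-G_h\delta_y$ or
$G(\cdot,y)-G\delta_y^h$. Then
\begin{equation}\label{green}
\|e_y\|_{\Omega_j(y)}\le C(j+1)h^2R_j^{-3/2}\qquad\forall j\ge0 .
\end{equation}
Consequently, for $x\in\Omega$ and $\rho\ge h$,
\begin{equation}\label{green2}
\|e_y\|_{L^1(\Omega\cap B_{2\rho}(x))}\le\frac{C\ell^2h^2\rho}{\rho+|x-y|},
\qquad\int_\Omega(h+|\xi-y|)\,e_y(\xi)^2\,d\xi\le Ch^2 .
\end{equation}
\end{lem}

\begin{proof}
Write $\Omega_j=\Omega_j(y)$, $u=G\delta_y^h$ and $E=u-G_h\delta_y^h$. Put
\[
X_j=h^{-2}R_j^{3/2}\|E\|_{\Omega_j},\qquad
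Y_j=h^{-1}R_j^{3/2}\Bigl(\sum_{T\subset\Omega_j}\tn E_T^2\Bigr)^{1/2}.
\]
By \eqref{H2}, \eqref{Gext} and \eqref{delta}, we have
$\|\nabla^2u\|_{\Omega_j}\le CR_j^{-3/2}$. By \eqref{std}, $Y_j\le C$ for $j\le3$. For
$j\ge4$, apply Lemma~\ref{lem:energy} with $\omega=0$ in $B_{R_j/2}(y)$, $\omega=1$
outside $B_{R_j}(y)$, and $L=2/R_j$. Since $\mathcal N\subset\Omega_{j-2}$,
\begin{equation}\label{Yj}
Y_j\le C+C2^{-j}X_{j-2}.
\end{equation}

Let $\phi$ be supported in $\Omega_j$, with $\|\phi\|=1$. Then
\begin{equation}\label{morrey}
\|\nabla^2G\phi\|_{\Omega\cap B_r(y)}\le C(r/R_j)^{3/2}\qquad\forall r\ge h .
\end{equation}
Indeed, if $r\le\frac12\min\{R_j,r_0\}$, then \eqref{Gder} and the Cauchy--Schwarz
inequality give $|\nabla^2G\phi|\le CR_j^{-3/2}$ in $B_r(y)$. Otherwise $r/R_j\ge c$,
and \eqref{H2} applies. Split the sum in \eqref{dual} over $\Omega_j$ and the sets
$\Omega_i\setminus\Omega_{i+1}\subset B_{4R_i}(y)$ with $i<j$. By \eqref{morrey},
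\[
X_j\le CZ_j,\qquad Z_j:=Y_0+\dots+Y_j .
\]
Together with \eqref{Yj}, this gives $Z_j\le C+(1+C2^{-j})Z_{j-1}$. Since
$\prod_j(1+C2^{-j})<\infty$, we obtain $X_j\le C(j+1)$. Moreover, \eqref{delta} and
\eqref{morrey} give
\[
|(G(\cdot,y)-u,\phi)|=|G\phi(y)-(\delta_y^h,G\phi)|\le Ch^2R_j^{-3/2}.
\]
This proves \eqref{green} for both choices of $e_y$.

Summation over the sets $\Omega_j\setminus\Omega_{j+1}$ gives
$\|e_y\|_{L^1(\Omega)}\le C\ell^2h^2$ and the second bound in \eqref{green2}. The first
bound follows if $|x-y|\le8\rho$. Otherwise $\Omega\cap B_{2\rho}(x)\subset\Omega_j$ for
some $j$ with $R_j\ge|x-y|/4$, and \eqref{green} gives the stronger bound
$C\ell h^2(\rho/|x-y|)^{3/2}$.
\end{proof}

In particular, for bounded $g$ and for measures $\lambda$ supported in $D$,
\begin{equation}\label{maxnorm}
\sup_D|(G-G_h)g|\le C\ell^2h^2\|g\|_{L^\infty(\Omega)},\qquad
\|(G-G_h)\lambda\|_{L^1(\Omega)}\le C\ell^2h^2|\lambda|(\Omega).
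\end{equation}

\subsection{Error Estimates}

On a ball, our bound for the error of $\hat w_h$ is proportional to $U_\rho(x)$. When
$U_\rho(x)$ is large, so is the margin in \eqref{sat}. This factor therefore cancels
in the error of the control.

\begin{lem}\label{lem:local}
Under the hypotheses of Lemma~\ref{lem:sat}, for all $x\in D$ and $\rho\ge h$,
\[
\|Q_h\bgm-\hg\|_{L^1(S_\rho(x))}\le C\ell^2h^2\rho^\theta,\qquad
\|\bgm-Q_h\bgm\|_{S_\rho(x)}^2\le Ch^2\rho^\theta .
\]
\end{lem}

\begin{proof}
We have
\begin{equation}\label{tri}
|Q_h\bgm-\hg|\le|Q_h\PP(w)-\PP(Q_hw)|+|Q_h(w-\hat w_h)| .
\end{equation}
For $\rho>\rho_0$, use \eqref{maxnorm} and Lemma~\ref{lem:cut} with $S=\Omega$. Now let
$\rho\le\rho_0$. Integrating \eqref{green2} with respect to $|\mu|$ gives
\begin{equation}\label{wloc}
\|w-\hat w_h\|_{L^1(B_{2\rho}(x))}\le C\ell^2h^2\rho\,U_\rho(x).
\end{equation}
If $U_\rho(x)\le M\rho^{\theta-1}$, both claims follow from \eqref{tri}, \eqref{wloc}
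and Lemma~\ref{lem:cut}.

Otherwise \eqref{sat} holds, and $\bgm$ equals one of the bounds throughout
$S_\rho(x)$. The second claim is then trivial. On an element $T\subset S_\rho(x)$, we
can have $\hg\ne\bgm$ only if $|Q_h(w-\hat w_h)|\ge cU_\rho(x)$ on $T$. By \eqref{wloc},
such elements have total volume at most $C\ell^2h^2\rho$. Both controls are bounded and
$\rho\le\rho^\theta$, so the first claim follows.
\end{proof}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass:K} hold, and let the meshes be quasi-uniform. Let $\gamma_\pm$
be finite, let $f\in L^\infty(\Omega)$, and let $p_d$ be of class $\theta\in[0,1]$. Then
\begin{equation}\label{main}
\|\bp-\bp_h\|+\sup_D|\bp-\bp_h|+\|\bz-\bz_h\|_{L^1(\Omega)}\le C\ell^3h^{4/(3-\theta)} .
\end{equation}
Moreover, $\|\bgm-\bgm_h\|\le C\ell h$. If $\theta=1$, then $\|\bgm-\bgm_h\|\le Ch$.
\end{thm}

\begin{proof}
Put $s=4/(3-\theta)\in[4/3,2]$.

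\noindent\textbf{Estimate of the intermediate state.}
Fix $x\in D$ and evaluate \eqref{split} at $x$. The first term is $O(\ell^2h^2)$ by
\eqref{maxnorm}. In the other two terms, split the integral over the sets
$A_j=\Omega_j(x)\setminus\Omega_{j+1}(x)\subset S_{2R_j}(x)$, which are unions of
elements. Since the controls are bounded, $A_0$ contributes at most $Ch^2$. For
$j\ge1$, \eqref{Gup} and Lemma~\ref{lem:local} give
\[
\int_{A_j}G(x,y)\,|Q_h\bgm-\hg|\,dy\le C\min\{R_j^2,\ \ell^2h^2R_j^{\theta-1}\}.
\]
In the remaining term we may subtract $Q_hG(x,\cdot)$ from the kernel. By \eqref{Gext}
and Lemma~\ref{lem:local},
\[
\Bigl|\int_{A_j}G(x,y)(\bgm-Q_h\bgm)\,dy\Bigr|
\le ChR_j^{-1/2}\min\{R_j^{3/2},\,hR_j^{\theta/2}\}
\le C\min\{R_j^2,\ h^2R_j^{\theta-1}\}.
\]
For every $R>0$ we have $\min\{R^2,\ell^2h^2R^{\theta-1}\}\le(\ell h)^s$, with equality
when $R^{3-\theta}=\ell^2h^2$. There are $O(\ell)$ sets $A_j$, and hence
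\begin{equation}\label{phat}
\sup_D|\bp-\hat p_h|\le C\ell^3h^s .
\end{equation}

\noindent\textbf{Estimates of the optimal variables.}
By \eqref{stab1} and \eqref{phat},
\begin{equation}\label{close}
\|\bp-\bp_h\|_\nu+\|\bgm_h-\hg\|\le C\ell^3h^s .
\end{equation}
By \eqref{Linf}, the same bound holds for $\|\bp_h-\hat p_h\|_\infty$ and
$\|w_h-\hat w_h\|$. With \eqref{phat} and \eqref{maxnorm}, this bounds the last two
terms in \eqref{main}. Lemma~\ref{lem:local} with $\rho=\diam\Omega$ gives
\[
\|Q_h\bgm-\hg\|_{L^1(\Omega)}\le C\ell^2h^2,\qquad\|\bgm-Q_h\bgm\|\le Ch .
\]
Thus \eqref{stab2} bounds the first term in \eqref{main}. The controls are bounded, so
also $\|Q_h\bgm-\hg\|\le C\ell h$. With \eqref{close}, this gives
$\|\bgm-\bgm_h\|\le C\ell h$.

\noindent\textbf{Removal of the logarithm for $\theta=1$.}
By \eqref{close}, it suffices to prove $\|\bgm-\hg\|\le Ch$. We may assume $\mu\ne0$.
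Put $\mu^h=\int\delta_y^h\,d\mu(y)$ and $u=G\mu^h$. Then
$\|\mu^h\|_{L^1(\Omega)}\le C$ and $|u|\le CU_h$. The Cauchy--Schwarz inequality with
respect to $|\mu|$ and the second bound in \eqref{green2} give
\begin{equation}\label{weighted}
\int_\Omega\frac{|w-\hat w_h|^2+|w-u|^2}{U_h}\,dx\le Ch^2 .
\end{equation}
The function $U_h$ varies by at most a factor two on each element, and it is bounded
outside $D$.

Consider first the elements that contain a point $x\in D$ with $U_h(x)>M$. On these,
\eqref{sat} holds with $\rho=h$. If $\hg\ne\bgm$ on such an element $T$, then $T$
contributes at least $c|T|$ to \eqref{weighted}. These elements therefore contribute at
most $Ch^2$ to $\|\bgm-\hg\|^2$.

On the union $S$ of the remaining elements we have $U_h\le C$, and so $|u|\le C$.
Testing $\cL u=\mu^h$ with a truncation of $u$ gives $\|\nabla u\|_S\le C$. Hence, by
\eqref{weighted},
\[
\|\bgm-\hg\|_S\le\|w-Q_h\hat w_h\|_S
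\le\|w-u\|_S+Ch\|\nabla u\|_S+\|u-\hat w_h\|_S\le Ch.\qedhere
\]
\end{proof}

\section{Sharpness of the Convergence Rate}\label{sec:sharp}

Piecewise linear functions cannot distinguish a point mass from two half masses placed
symmetrically about it in the same element. We use this to build two problems whose
exact solutions differ by an amount that the method fails to reproduce.

Fix $\theta\in[0,1)$, put $s=4/(3-\theta)<2$, and fix a sequence of quasi-uniform meshes
with $h\to0$. Take $\vK=\vI$, $f=0$, $\beta=1$ and $\gamma_-=-1$. To choose $\gamma_+$,
let $\Theta(\xi)=(3\xi_1^2-|\xi|^2)/|\xi|^5$. For $|\alpha|\le\frac12$ and
$\gamma_+\ge1$, integration along rays gives
\begin{equation}\label{J}
J(\alpha):=\int_{\R^3}\frac{\PP(\alpha+\Theta(\xi))-\alpha}{4\pi|\xi|}\,d\xi
=\frac3{8\pi}\int_{|\xi|=1}\Bigl((\gamma_+-\alpha)^{\frac13}(\Theta^+)^{\frac23}
-(1+\alpha)^{\frac13}(\Theta^-)^{\frac23}\Bigr)\,dS .
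\end{equation}
We fix $\gamma_+$ so large that $J(\alpha)\ge2$ for all $|\alpha|\le\frac12$.

Fix a ball $B$, and $r_0$, such that the concentric ball $3B$ has distance at least
$2r_0$ from $\partial\Omega$. Let $m_0\in(0,1]$ be a small number, to be chosen below. We
call $(\nu,q)$ an \emph{admissible pair} if $\nu\ge0$ is supported in $\bar B$ and
\[
\|q\|_{C^{0,\theta}(\bar\Omega)}\le\nu(\Omega)\le m_0 .
\]
Here $C^{0,0}$ means $C$, and the pair $(0,0)$ is allowed. An admissible pair defines a
control problem through
\[
w=G(q\nu),\qquad\bgm=\PP(w),\qquad\bp=G\bgm,\qquad p_d:=\bp+q .
\]
By \eqref{opt}, $(\bp,\bgm)$ is its solution, and $\|p_d\|_{C^{0,\theta}(D)}\le C$. We
write
\[
\varepsilon=\bp-\bp_h,\qquad\Phi=\int\varepsilon\,d\nu .
\]
Then $\|\varepsilon\|_\infty\le C$ and $w_h=G_h((q+\varepsilon)\nu)$. For two admissible
pairs, \eqref{dopt} and \eqref{Linf} give
\begin{equation}\label{pert}
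\|\bp_{h,2}-\bp_{h,1}\|_\infty\le
C\|(q_2+\varepsilon_2)\nu_2-(q_1+\varepsilon_1)\nu_1\|_* .
\end{equation}
These constants are independent of $m_0$.

\begin{lem}\label{lem:flux}
If $m_0$ is sufficiently small, then every admissible pair satisfies
\begin{equation}\label{flux}
|\Phi|\le C\|\varepsilon\|_{L^1(\Omega)}+C\ell^2h^2 .
\end{equation}
Moreover, if $\nu_2\ge\nu_1$ and $q_2=q_1$ on $\supp\nu_1$, then
\begin{equation}\label{cont}
\|\varepsilon_2-\varepsilon_1\|_\infty\le C(\nu_2-\nu_1)(\Omega).
\end{equation}
\end{lem}

\begin{proof}
Take $\chi\in C_c^\infty(3B)$ with $\chi=1$ on $2B$. Put $\phi=-\Delta\chi$ and
$w'=G((q+\varepsilon)\nu)$. Since $G\phi=\chi$, we have $\Phi=(w'-w,\phi)$. On the
elements that meet $\supp\phi$, we have $|w|+|w'|+|\nabla w'|\le Cm_0$. There
\eqref{green} also gives $|Q_h(w'-w_h)|\le Cm_0\ell h^{1/2}$. For small $m_0$, it follows
that $\bgm=w$ and $\bgm_h=Q_hw_h$ on these elements. By \eqref{maxnorm},
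\[
(w'-\bgm_h,\phi)=(w'-Q_hw',\phi-Q_h\phi)+(Q_h(w'-w_h),\phi)=O(\ell^2h^2).
\]
By \eqref{std},
\[
(\bgm_h-\bgm,\phi)=(G\bgm_h-\bp,-\Delta\phi)=(\varepsilon,\Delta\phi)+O(h^2).
\]
Adding these two relations proves \eqref{flux}.

For \eqref{cont}, note that $\|\bp_2-\bp_1\|_\infty\le C\|w_2-w_1\|\le
C(\nu_2-\nu_1)(\Omega)$. Together with \eqref{pert}, this gives
\[
\|\varepsilon_2-\varepsilon_1\|_\infty\le
C(\nu_2-\nu_1)(\Omega)+Cm_0\|\varepsilon_2-\varepsilon_1\|_\infty .
\]
The last term can be absorbed for small $m_0$.
\end{proof}

\begin{lem}\label{lem:gadget}
Let $m_0$ be sufficiently small, and let $(\nu_0,q_0)$ be admissible. Let $B'\subset B$ be
a closed ball, disjoint from $\supp\nu_0\cup\supp q_0$, at whose center
$|G(q_0\nu_0)|\le\frac12$. Let $0<2\tau\le m_0-\nu_0(\Omega)$. Then there is $c_\tau>0$
such that, for each sufficiently small $h$, some admissible pair $(\nu,q)$ satisfies
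\[
\|\varepsilon\|_{L^1(\Omega)}\ge c_\tau h^s .
\]
Here $\nu-\nu_0\ge0$ has mass $2\tau$, $\|q-q_0\|_{C^{0,\theta}}\le\tau$, and both
differences are supported in $B'$.
\end{lem}

\begin{proof}
In this proof, $o(\cdot)$ refers to $h\to0$ with $\nu_0$, $q_0$, $B'$ and $\tau$ fixed.

\noindent\textbf{Construction of two pairs.}
Let $T$ be the element containing the center of $B'$, and let $x_0$ be its incenter. Put
$t=ch$, with $c$ so small that $x_\pm=x_0\pm(t,0,0)$ are interior points of $T$. Let
$b\in(0,1)$ be a small constant, fixed below. Define $\rho>0$ and $A$ by
\[
A=\tfrac15\tau(b\rho)^\theta,\qquad8\pi\rho^3=\tau At^2 .
\]
Then $\rho^2$ is a constant multiple of $h^s$. Since $s<2$, the ratio $h/\rho$ tends to
zero like a positive power of $h$.

Let $\psi$ be continuous, equal to $1$ on $[0,\frac12]$, to $-1$ at $1$, and to $0$ on
$[2,\infty)$, and linear in between. Let $\varsigma$ be the uniform probability measure on
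the sphere $\partial B_{b\rho}(x_0)$. Put
\begin{gather*}
q=q_0+A\,\psi\bigl(|x-x_0|/(b\rho)\bigr),\\
\nu_1=\nu_0+\tau(\varsigma+\delta_{x_0}),\qquad
\nu_2=\nu_0+\tau\bigl(\varsigma+\tfrac12\delta_{x_+}+\tfrac12\delta_{x_-}\bigr).
\end{gather*}
For small $h$, both $(\nu_1,q)$ and $(\nu_2,q)$ are admissible and have the stated masses,
norms and supports. Also $q=A$ at $x_0$ and $x_\pm$.

\noindent\textbf{Difference of the exact states.}
Write $x=x_0+\rho\xi$, and let $\alpha$ be the value of $G(q_0\nu_0)$ at the center of
$B'$. Since $q\nu_1=q_0\nu_0+\tau A(\delta_{x_0}-\varsigma)$, the mean value property gives
$w_1=G(q_0\nu_0)$ for $|\xi|>b$. Moreover,
\[
w_2-w_1=\tau A\bigl(\tfrac12G(\cdot,x_+)+\tfrac12G(\cdot,x_-)-G(\cdot,x_0)\bigr).
\]
The function $G(x,y)-1/(4\pi|x-y|)$ is smooth on $D\times D$, and
$\partial_1^2|\xi|^{-1}=\Theta(\xi)$. By the choice of $\rho$, we obtain $w_1\to\alpha$ and
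$w_2\to\alpha+\Theta(\xi)$ for each fixed $\xi$ with $|\xi|>b$. By \eqref{Gder} and the
control bounds,
\begin{equation}\label{dom}
|\bgm_2-\bgm_1|\le C\min\{1,|\xi|^{-3}\}\quad\text{in }\Omega,
\end{equation}
with $C$ independent of $b$ and $\tau$.

Put $k=\bp_2-\bp_1=G(\bgm_2-\bgm_1)$. Dominated convergence and \eqref{J} give
\[
\liminf_{h\to0}\rho^{-2}k(x_0)\ge J(\alpha)-Cb^2\ge2-Cb^2 .
\]
By \eqref{Gder} and \eqref{dom}, $|\nabla k|\le C\rho$ on $D$. We can therefore fix $b$ so
that $k\ge\rho^2$ on $\bar B_{b\rho}(x_0)$ for small $h$. On $\supp\nu_0$, \eqref{Gup} and
\eqref{dom} give $k=O(\rho^3|\ln\rho|)$. Consequently,
\begin{equation}\label{I}
I:=\int k\,d\nu_2\ge2\tau\rho^2-o(\rho^2),\qquad\int|k|\,d\nu_2=I+o(\rho^2).
\end{equation}

\noindent\textbf{Difference of the discrete states.}
We first show that
\begin{equation}\label{osc}
\osc_T\varepsilon_1=o(\rho^2).
\end{equation}
Put $u=G(\bgm_1-\bgm_{h,1})$. By \eqref{maxnorm}, $\varepsilon_1=u+O(\ell^2h^2)$ on $D$.
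Theorem~\ref{thm:upper} then gives $|u|\le C\ell^3h^s$ on $D$, and we have
$|\Delta u|\le C$. The interior gradient estimate on balls of radius $\rho$ yields
$|\nabla u|\le C(\ell^3h^s/\rho+\rho)$ on $T$. Hence
\[
\osc_T\varepsilon_1\le C\frac h\rho(\ell^3h^s+\rho^2)+C\ell^2h^2,
\]
which proves \eqref{osc}.

Put $k_h=\bp_{h,2}-\bp_{h,1}$, so that $\varepsilon_2-\varepsilon_1=k-k_h$ and
\[
(q+\varepsilon_2)\nu_2-(q+\varepsilon_1)\nu_1
=(k-k_h)\nu_2+(A+\varepsilon_1)(\nu_2-\nu_1).
\]
The measure $\nu_2-\nu_1$ annihilates $V_h$. By \eqref{osc}, the last term is therefore
$o(\rho^2)$ in $\|\cdot\|_*$. Now \eqref{pert} and \eqref{I} give
$\|k_h\|_\infty\le CI+Cm_0\|k_h\|_\infty+o(\rho^2)$, and so
$\|k_h\|_\infty\le CI+o(\rho^2)$. It follows that
\[
\Phi_2-\Phi_1=\int(k-k_h)\,d\nu_2+\int\varepsilon_1\,d(\nu_2-\nu_1)
\ge(1-Cm_0)I-o(\rho^2)\ge\tau\rho^2
\]
if $Cm_0\le\frac14$ and $h$ is small. Thus $|\Phi_i|\ge\tau\rho^2/2$ for one of the two
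pairs. Since $\ell^2h^2=o(\rho^2)$, the claim follows from \eqref{flux}.
\end{proof}

\begin{thm}\label{thm:lower}
Let $0\le\theta<1$. Let any sequence of quasi-uniform meshes of $\Omega$ with $h\to0$ be
given, together with positive numbers $\eta(h)\to0$. Take $\vK=\vI$, $f=0$, $\beta=1$,
$\gamma_-=-1$, and the constant $\gamma_+$ fixed above. Then there are a finite measure
$\nu$ with compact support in $\Omega$ and a target $p_d\in C^{0,\theta}(D)$, both
independent of $h$, such that
\[
\limsup_{h\to0}\frac{\|\bp-\bp_h\|_{L^1(\Omega)}}{\eta(h)\,h^{4/(3-\theta)}}=\infty .
\]
\end{thm}

\begin{proof}
Choose closed balls $B_1',B_2',\ldots\subset B$ such that $B_n'$ has distance $d_n>0$ from
the union of the others. Starting from $(0,0)$, apply Lemma~\ref{lem:gadget} successively in
these balls, with $\tau_n\le2^{-n-1}\min\{m_0,d_n\}$. The mass condition holds at each step.
At the center of $B_n'$, the potential of the earlier contributions is at most
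$\sum_i2\tau_i/(4\pi d_i)<\frac12$.

At step $n$, choose the mesh size $h_n<1/n$ so small that the lemma applies and
$c_{\tau_n}\ge2n\,\eta(h_n)$. Then require all later $\tau_i$ to be so small that
\[
2C\sum_{i>n}\tau_i\le n\,\eta(h_n)h_n^s/|\Omega|,
\]
where $C$ is the constant in \eqref{cont}. The pairs converge, in total variation and in
$C^{0,\theta}$, to an admissible pair $(\nu,q)$. By \eqref{cont}, its error on the mesh of
size $h_n$ satisfies $\|\varepsilon\|_{L^1(\Omega)}\ge n\,\eta(h_n)h_n^s$.
\end{proof}

\begin{remark}
The measure in Theorem~\ref{thm:lower} consists of countably many points and spheres. On a
single mesh, Lemma~\ref{lem:gadget} with $\nu_0=0$ attains the error $ch^{4/(3-\theta)}$ with
one sphere and at most two points, and with data bounded independently of $h$.
\end{remark}

\section{Measure-Graded Meshes}\label{sec:graded}

We return to general data: $f\in L^2(\Omega)$, $p_d\in L^2(\Omega;\nu)$, and bounds that may
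be infinite.

\subsection{The Mesh Function}

Put $\lambda=\nu/\nu(\Omega)$ and $\cM\lambda(x)=\sup_{r>0}r^{-3}\lambda(B_r(x))$. Fix a
number $\epsilon\in(0,\frac14]$. It will be chosen in Lemma~\ref{lem:graded}, in terms of
$\Omega$, $\vK$, $\sigma$ and the shape regularity only. For small $H>0$, define
\begin{equation}\label{mesh}
\begin{gathered}
\varrho(y,r)=H\Bigl(\frac{r^3}{\lambda(B_r(y))}\Bigr)^{1/4},\\
\mh(x)=\inf\bigl\{\varrho(y,r)+\epsilon|x-y|:\ y\in\R^3,\ r>0,\
\varrho(y,r)\le\epsilon r\bigr\}.
\end{gathered}
\end{equation}
We call a shape-regular mesh \emph{$\nu$-graded} if
\begin{equation}\label{graded}
c_0\,\mh(x)\le h_T\le\mh(x)\qquad\forall x\in T,\quad\forall T\in\cT_h,
\end{equation}
with a fixed $c_0>0$. In this section, constants may also depend on $\epsilon$ and $c_0$.

\begin{remark}
At distance $d$ from a point, a smooth curve, or a smooth surface, $H(\cM\lambda)^{-1/4}$
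behaves like $Hd^{3/4}$, $Hd^{1/2}$, or $Hd^{1/4}$, respectively. The function $\mh$ is a
positive and slowly varying version of this quantity.
\end{remark}

\begin{lem}\label{lem:mesh}
The function $\mh$ has Lipschitz constant $\epsilon$, and $H^4\le\mh\le CH$ on $\Omega$. The
function $m=(H/\mh)^4$ satisfies, on $\Omega$,
\begin{equation}\label{m}
c\le m\le\cM\lambda,\qquad\lambda(B_r(x))\le Cm(x)r^3\quad\forall r\ge\mh(x).
\end{equation}
There exist $\nu$-graded meshes whose shape regularity and constant $c_0$ are independent of
$\nu$, $H$ and $\epsilon$. Every $\nu$-graded mesh has $N\simeq H^{-3}$ elements.
\end{lem}

\begin{proof}
For small $H$, the pair $y=x$, $r=2\diam\Omega$ is allowed in \eqref{mesh}. Hence
$\mh\le CH$, and the Lipschitz bound is clear. Every allowed pair satisfies
$Hr^{3/4}\le\varrho(y,r)\le r$. This gives $r\ge H^4$ and $\varrho(y,r)\ge H^4$. With
$d=|x-y|$, such a pair also satisfies
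\[
\varrho(y,r)+\epsilon d\ge\varrho(y,r)\Bigl(1+\frac dr\Bigr)^{3/4}
\ge\varrho(x,r+d)\ge H\,\cM\lambda(x)^{-1/4}.
\]
Hence $m\le\cM\lambda$.

If $r\ge\mh(x)/\epsilon$, then $\mh(x)\le\varrho(x,r)$. Indeed, either $(x,r)$ is allowed in
\eqref{mesh}, or $\varrho(x,r)>\epsilon r\ge\mh(x)$. This inequality says that
$\lambda(B_r(x))\le m(x)r^3$. The last bound in \eqref{m} follows, with $C=\epsilon^{-3}$.

For existence we use the following result on bisection \cite[Section~5 and Appendix]{St}.
After a fixed subdivision of an initial mesh, all meshes produced by newest vertex bisection
are uniformly shape regular. Moreover, each element $T'$ created in the smallest conforming
refinement that bisects $T$ satisfies $h_T+\dist(T,T')\le Ch_{T'}$. Apply this refinement as
long as some element has $h_T>\inf_T\mh$. Every new element satisfies
\[
\sup_{T'}\mh\le\inf_T\mh+h_T+\dist(T,T')+h_{T'}\le Ch_{T'} .
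\]
Since $\mh\ge H^4$, the process stops. For small $H$ no initial element remains, so
\eqref{graded} holds.

Finally, $N\simeq\int_\Omega\mh^{-3}\,dx=H^{-3}\int_\Omega m^{3/4}\,dx$. The weak type
inequality $|\{\cM\lambda>t\}|\le C/t$ and \eqref{m} show that the last integral lies between
two positive constants.
\end{proof}

In particular, $h\le CH$ and $\ell\simeq|\ln H|\simeq\ln N$ on $\nu$-graded meshes.

\subsection{Error Estimates}

The following lemma concerns only the linear equation with measure data.

\begin{lem}\label{lem:graded}
Let $\epsilon$ be sufficiently small, and let the mesh be $\nu$-graded. If
$\|\varphi\|_\nu\le1$, then
\begin{align}
\|(G-G_h)(\varphi\nu)\|&\le C\ell H^2,\label{g1}\\
\|(I-Q_h)G(\varphi\nu)\|&\le CH,\label{g2}\\
|Q_hG(\varphi\nu)|&\le CH^2h_T^{-2}\quad\text{on each }T\in\cT_h .\label{g3}
\end{align}
\end{lem}

\begin{proof}
Put $d(x,y)=|x-y|+\mh(x)$. By \eqref{m}, $\nu(B_r(x))\le C\min\{1,m(x)r^3\}$ for
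$r\ge\mh(x)$. Summation over dyadic shells, as in Hedberg's inequality \cite{He}, gives
\begin{equation}\label{hedberg}
\int\frac{d\nu(y)}{d(x,y)^a}\le Cm(x)^{a/3}\quad(0<a<3),\qquad
\int\frac{d\nu(y)}{d(x,y)^3}\le C\ell\,m(x).
\end{equation}
For $x\in T$, \eqref{Gup} and \eqref{hedberg} with $a=2$ give
\[
|Q_hG(\varphi\nu)(x)|\le C\int\frac{|\varphi(y)|}{d(x,y)}\,d\nu(y)
\le Cm(x)^{1/3}\le Cm(x)^{1/2}\le CH^2h_T^{-2}.
\]
This is \eqref{g3}.

\noindent\textbf{Regularization.}
Put $g=\int\varphi(y)\delta_y^h\,d\nu(y)$ and $u=Gg$. Then $G_hg=G_h(\varphi\nu)$. By
\eqref{m}, $h_T\nu(T)\le Cm\mh^4=CH^4$. Hence \eqref{delta} gives, for $\|\phi\|=1$,
\[
(G(\varphi\nu)-u,\phi)\le
C\sum_T\bigl(h_T\nu(T)\bigr)^{1/2}\|\varphi\|_{L^2(T;\nu)}\|\nabla^2G\phi\|_T\le CH^2 .
\]
Thus
\begin{equation}\label{reg}
\|G(\varphi\nu)-u\|\le CH^2 .
\end{equation}

\noindent\textbf{Weighted regularity.}
Let $x\in T\subset D$, $y\in T'\cap\supp\nu$ and $k\in\{1,2\}$. We claim that
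\[
|T|^{-1/2}\|\nabla^kG\delta_y^h\|_T\le C\,d(x,y)^{-1-k}.
\]
If $|x-y|\ge2(h_T+h_{T'})$, this follows from \eqref{Gder}. Otherwise
$h_T\simeq h_{T'}\simeq d(x,y)$, because $\epsilon\le\frac14$. The claim then follows from
\eqref{delta}, together with \eqref{Gder} for $k=1$ and \eqref{H2} for $k=2$. By Minkowski's
inequality, the Cauchy--Schwarz inequality and \eqref{hedberg},
\[
\frac{\|\nabla u\|_T^2}{|T|}\le Cm(x)^{1/2}\int\frac{\varphi(y)^2\,d\nu(y)}{d(x,y)^{5/2}},
\qquad
\frac{\|\nabla^2u\|_T^2}{|T|}\le C\ell\,m(x)\int\frac{\varphi(y)^2\,d\nu(y)}{d(x,y)^3}.
\]
Multiply these bounds by $\mh(x)^2$ and $\mh(x)^4$, respectively, and use $m\mh^4=H^4$. Then
integrate over $x\in T$ and sum over $T$, noting that
\[
\int_\Omega d(x,y)^{-5/2}\,dx\le C,\qquad\int_\Omega d(x,y)^{-3}\,dx\le C\ell .
\]
The elements not contained in $D$ have distance at least $r_0/2$ from $\supp g$. On their
union, $\nabla u$ and $\nabla^2u$ are bounded in $L^2$ by \eqref{Gext}. Altogether,
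\begin{equation}\label{wreg}
\|\mh\nabla u\|\le CH,\qquad\|\mh^2\nabla^2u\|\le C\ell H^2 .
\end{equation}
The first bound, \eqref{reg} and Poincar\'e's inequality prove \eqref{g2}.

\noindent\textbf{Galerkin error.}
Let $E=u-G_hg$. By \eqref{dual}, and by Lemma~\ref{lem:energy} with $\omega=\mh$ and
$L=\epsilon$,
\[
\|E\|^2\le C_1\sum_Th_T^2\tn E_T^2\le C_2\|\mh^2\nabla^2u\|^2+C_2\epsilon^2\|E\|^2 .
\]
The constants $C_1$ and $C_2$ depend only on $\Omega$, $\vK$, $\sigma$ and the shape
regularity. We choose $\epsilon$ with $C_2\epsilon^2\le\frac12$. Then \eqref{reg} and
\eqref{wreg} give \eqref{g1}.
\end{proof}

\begin{thm}\label{thm:graded}
Let Assumption~\ref{ass:K} hold, let $\epsilon$ be as in Lemma~\ref{lem:graded}, and let
$\cT_h$ be a $\nu$-graded mesh with $N$ elements. For all $f\in L^2(\Omega)$,
$p_d\in L^2(\Omega;\nu)$ and constants $-\infty\le\gamma_-<\gamma_+\le\infty$,
\begin{gather*}
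\|\bp-\bp_h\|+\|\bp-\bp_h\|_\nu+\|\bz-\bz_h\|+\|\bgm-\PP(-\bz_h/\beta)\|
\le CN^{-2/3}\ln N,\\
\|\bgm-\bgm_h\|\le CN^{-1/3}.
\end{gather*}
\end{thm}

\begin{proof}
The density of $\mu$ is bounded in $L^2(\Omega;\nu)$. By \eqref{g1} and \eqref{g2},
\begin{equation}\label{g4}
\|\PP(Q_hw)-\hg\|\le\|w-\hat w_h\|\le C\ell H^2,\qquad
\|\bgm-Q_h\bgm\|\le\|\bgm-\PP(Q_hw)\|\le CH .
\end{equation}
In particular, $\|\hg\|\le C$. Put $\xi_h=Q_h\bgm-\PP(Q_hw)\in W_h$. Lemma~\ref{lem:cut} with
$S=\Omega$ gives
\begin{equation}\label{g5}
\sum_Th_T^{-2}\|\xi_h\|_{L^1(T)}\le C\ell .
\end{equation}
Let $\|\varphi\|_\nu\le1$ and $v=G(\varphi\nu)$. By \eqref{split},
\begin{align*}
\int(\bp-\hat p_h)\varphi\,d\nu={}&\bigl((G-G_h)(\varphi\nu),f+\hg\bigr)
+(v-Q_hv,\bgm-Q_h\bgm)\\
&+(Q_hv,\xi_h)+\bigl(v,\PP(Q_hw)-\hg\bigr).
\end{align*}
Each term is at most $C\ell H^2$. For the first term use \eqref{g1}, and for the second use
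\eqref{g2} and \eqref{g4}. For the third use \eqref{g3} and \eqref{g5}, and for the fourth
use $\|v\|\le C$ and \eqref{g4}. Hence $\|\bp-\hat p_h\|_\nu\le C\ell H^2$.

By \eqref{g4} and \eqref{g5}, also $\|Q_h\bgm-\hg\|_{L^1(\Omega)}\le C\ell H^2$.
Lemma~\ref{lem:stab} now yields
\[
\|\bp-\bp_h\|+\|\bp-\bp_h\|_\nu+\|\bgm_h-\hg\|\le C\ell H^2 .
\]
By \eqref{g1}, the map $\varphi\mapsto G_h(\varphi\nu)$ is uniformly bounded from
$L^2(\Omega;\nu)$ to $L^2(\Omega)$. Thus $\|w_h-\hat w_h\|\le C\|\bp-\bp_h\|_\nu$. With
\eqref{g4}, we obtain $\|w-w_h\|\le C\ell H^2$ and $\|\bgm-\bgm_h\|\le CH$. Since
$H\simeq N^{-1/3}$ and $\ell\simeq\ln N$, the proof is complete.
\end{proof}

\section{Conclusions}\label{sec:concl}

For Radon-measure tracking in three dimensions, with finite control bounds and a bounded
source, the worst-case order of the state on quasi-uniform meshes is $4/(3-\theta)$ for
targets in $C^{0,\theta}$. A Lipschitz target prevents large cancellations in the adjoint
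state, and the control constraints then remove the effect of its singularities. For rougher
targets, or without finite bounds, meshes graded by the maximal function of the measure give
the rates of a smooth problem up to one logarithm. The scheme itself is unchanged, so the
discontinuous version remains locally mass conservative.

The analysis assumes constant control bounds, observations away from the boundary, and smooth
or layered permeability. The constants depend on the permeability contrast and on $\beta$, and
we do not claim that the powers of the logarithms are optimal. On quasi-uniform meshes, our
almost second-order estimate for the post-processed control is in $L^1(\Omega)$. The question
in \cite{BMV} about its $L^2$ error on such meshes is not addressed here.

\end{document}
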